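# Nearly Tight Worst-Case Memory Bounds for Distributed Bayesian Filters in Fixed Multi-Robot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Under the local-exchange-of-observation (LEO) strategy, $N$ robots with binary sensors relay observations along shortest paths, and each computes the posterior of a Markov target on $S$ cells. Since the observations arrive out of order, each robot stores a history of size $O(N^2)$ besides its PDF. This paper studies how far that storage can be reduced when the topology is fixed and the motion and sensor models are known in advance. Error is measured by time-averaged expected Kullback–Leibler (KL) divergence.

If the robots send only the LEO messages, matching the LEO posterior within a small constant error takes $\Omega(N^2)$ bits in the worst case, even on a line. If nearby robots pool their history, then for any integer $m\ge1$, each needs only $O(\log N)$ PDFs and $O(mN\log N)$ further bits of memory and message. The resulting error is at most $1/m$ times the gap between LEO and the centralized filter, with no mixing assumption. A lower bound for all protocols nearly matches this. For $S\ge N$, small error $\delta$ and polynomially bounded parameters, the worst-case memory plus message length per robot is $S+\min\{N^2,N/\delta\}$, up to polylogarithmic factors.

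## I. INTRODUCTION

Robot teams that search for or track a target often have no fusion center, so every member runs its own Bayesian filter on what it hears from its neighbors. The size of a feasible team then depends on how much each robot must transmit and remember.

One family of methods exchanges statistics. For example, Bandyopadhyay and Chung [3] fuse the posteriors of neighbors by a logarithmic opinion pool. Kayaalp et al. [4] bound the KL divergence between a filter of this kind and the centralized filter.

A second family exchanges observations. In the LEO strategy [1], also studied under the name latest-in-and-full-out [2], each robot broadcasts the newest observation it holds from every robot. Messages have length $O(N)$, and every observation arrives as early as the topology permits. For a moving target, however, old time steps must be refiltered as their observations come in. The distributed Bayesian filter (DBF) of [1] therefore keeps a triangular matrix of past observations, and occupies $O(M^2+N^2)$ memory on an $M\times M$ grid [1, Remark 6].

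The cost of late data has been studied under the name of out-of-sequence measurements. For example, Zhang et al. [5] determine what a linear estimator must store for an optimal update. Orguner and Gustafsson [6] and Oreshkin et al. [7] give approximate particle filters with reduced storage. Closest to the algorithm below, Rosencrantz et al. [8] let robots query the measurement databases of their neighbors. To our knowledge, none of these works gives a worst-case trade-off between storage and accuracy for a network.

This work establishes such a trade-off for fixed topologies and known models. Write $S=M^2$ for the number of cells. The results are as follows.

1. The triangular matrix can be replaced by $O(mN\log N)$ bits and $O(\log N)$ PDFs. The loss is at most $1/m$ times LEO's own gap to the centralized filter. Messages grow to $O(mN\log N)$ bits but still contain only observations (Theorem 1).
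2. The messages have to change. With LEO messages alone, there is a model on a line that requires $\Omega(N^2)$ bits for a small constant loss (Theorem 2).
3. There is a model on a tree where every protocol with small loss $\delta$ needs $\Omega(\min\{N^2/\log^2N,\ N/(\delta\log N)\})$ bits of memory plus message at some robot (Theorem 3).

For $S\ge N$ and polynomially bounded parameters, Corollary 1 combines the bounds into $S+\min\{N^2,N/\delta\}$, up to polylogarithmic factors.

Several ingredients are borrowed. Geometrically spaced checkpoints resemble exponential histograms [9], and hierarchies of clusters are standard in distributed computing [10]. Information-theoretic accounts of stale data appear in [11], and a telescoping information bound that avoids mixing appears in [12]. The lower bounds adapt the one-way indexing argument [13] and the counting argument for simultaneous messages [14].

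## II. PROBLEM FORMULATION

### A. Target and Binary Sensor Models

The target position $x_0,x_1,\dots$ is a Markov chain on $S$ cells. At each step $k\ge1$, robot $j$ makes an observation $z_k^j\in\{0,1\}$. Given the trajectory, the observations are independent, and the law of $z_k^j$ depends only on $x_k$. The prior, transition probabilities and likelihoods are known. They may vary with $j$ and $k$.

*Remark (1):* Robots that follow planned routes are covered. Routes chosen by feedback from the observations are not.

### B. Communication Topology and the LEO Filter

The $N\ge2$ robots form a fixed, connected, undirected graph with hop distance $d(i,j)$ and diameter $D$. Let $V(r)$ be the largest number of robots in a ball of radius $r$.

Under LEO, robot $i$ receives $z_s^j$ at step $s+d(i,j)$ [1, Proposition 1]. Its message at step $k$ is $(z^j_{k-d(i,j)})_j$. Define
$$\mathcal L_k^i=\{z_s^j: s+d(i,j)\le k\},\qquad \mathcal C_k=\{z_s^j:s\le k\}.$$
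LEO-DBF computes $P(x_k\mid\mathcal L_k^i)$, and the centralized filter computes $P(x_k\mid\mathcal C_k)$. No protocol can give robot $i$ any observation outside $\mathcal L_k^i$ by step $k$.

### C. Footprint and Loss of a Protocol

At step $k$, a robot reads its own memory, the messages its neighbors broadcast at step $k-1$, and its new observation. It then outputs a PDF $\mu_k^i$, rewrites its memory and broadcasts one message. Its program may depend on the graph, the models, $k$ and a shared random string. Computation within a step is unrestricted.

The *state* of a robot after a step is its memory together with its message. The *footprint* of a protocol is the largest length of a state in bits. Messages are counted because a robot could otherwise store data by bouncing it off a neighbor.

For a horizon $T$, define
$$\mathrm{loss}_i=\frac1T\sum_{k=1}^T E\,\mathrm{KL}\big(P(x_k\mid\mathcal L^i_k)\,\|\,\mu_k^i\big),$$
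$$\mathrm{gap}_i=\frac1T\sum_{k=1}^T E\,\mathrm{KL}\big(P(x_k\mid\mathcal C_k)\,\|\,P(x_k\mid\mathcal L^i_k)\big).$$
Information is measured in nats, and $\log$ has base 2. Each term of $\mathrm{gap}_i$ equals $I(x_k;\mathcal C_k\mid\mathcal L_k^i)$, so $\mathrm{gap}_i\le\ln S$.

## III. DISTRIBUTED BAYESIAN FILTER VIA POOLED HISTORY

This section presents the pooled-history filter (PH-DBF). A *slice* is a set of observations made at one time step. Slices of age about $mp$ are divided among $p$ nearby robots, each of which holds $O(m)$ of them. They are replayed to the surrounding robots once every $p$ steps.

### A. Algorithm for PH-DBF

Fix an integer $m\ge1$ and set $W=12m+3$. Let $\ell^*$ be the smallest integer with $12m(2^{\ell^*}-1)\ge D$. Then $\ell^*\ge1$ and $2^{\ell^*}<2+D/(6m)$, so $2^{\ell^*}\le N$. There are levels $\ell=0,\dots,\ell^*$. Throughout, $p=2^\ell$ refers to the level under discussion.

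**(1) Initialization.** The following are fixed in advance for each level.

(1.1) *Groups.* Choose a maximal set of *centers* with pairwise distances at least $2p-1$. Each robot joins the nearest center, with ties broken by a fixed order of the centers. Each group is then spanned by a shortest-path tree from its center, of depth at most $2p-2$.

(1.2) *Keepers.* The keepers of a center are the first $p$ robots found by breadth-first search from it, numbered $0,\dots,p-1$. They form a tree of depth at most $p-1$, so they belong to that center's group. Keeper number $s\bmod p$ is responsible for time $s$.

(1.3) *Passes.* For every multiple $a$ of $p$ there is a pass $(\ell,a)$, whose *end time* is $a-W(p-1)$. Its *parent* is defined as follows.

- If $\ell<\ell^*$, the parent is $(\ell+1,a')$, where $a'$ is the multiple of $2p$ in $\{a-8p,\,a-9p\}$.
- If $\ell=\ell^*$, the parent is $(\ell^*,a-p)$.

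The pass covers the times $s\ge1$ that are after its parent's end time and no later than its own. There are at most $(W+9)p$ of these. For such a time $s$ with keeper $v$, the pass uses the slice
$$\{z_s^j: s+d(v,j)\le a\}.\tag{1}$$
The slices are divided, in time order, into $p$ batches of at most $W+9$ slices. Batch $y\in\{0,\dots,p-1\}$ is *due* at the center at step $a+p-1+y$.

**(2) At every step, each robot runs LEO and does the following for each level.**

(2.1) *Storing step.* A keeper records the observations delivered by LEO for the times it is responsible for. It erases a slice when its age reaches $(2W+11)p$.

(2.2) *Gathering step.* Slices move up the keeper tree, one hop per step. They are released so as to reach the center exactly when due.

(2.3) *Spreading step.* Each batch moves from the center down the group tree, one hop per step.

(2.4) *Filtering step.* A robot begins a pass from its own result for the parent pass. For each slice it receives, it performs one prediction and one Bayes update. Its result, called a *checkpoint*, is a PDF of the target at the end time of the pass. Checkpoints with end time at most 0 equal the prior.

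**(3) Output.** At step $k$, the robot outputs its checkpoint for pass $(0,k)$. (End of PH-DBF)

At level 0, every robot is its own center and keeper, and pass $(0,k)$ has end time $k$. The timetable does not depend on the observed values, so messages need no headers.

### B. Properties of the Algorithm

**Proposition 1:** The timetable is feasible. Each robot holds $O(\ell^*+1)$ PDFs. The rest of its state has length
$$O\Big(N+m\sum_{\ell=0}^{\ell^*}V(41m2^\ell)\Big)\ \text{bits}.\tag{2}$$

*Proof:* A keeper has received all of (1) by step $a$. Its depth is at most $p-1$, so it releases the slice between steps $a$ and $a+2p-2$. Every time $s$ covered by the pass satisfies $s>a-9p-W(2p-1)$. The slice therefore has age less than $(2W+11)p$ at release, and has not been erased.

A robot at depth $r\le2p-2$ in the group tree receives batch $y$ at step $a+p-1+y+r$. It thus starts the pass between steps $a$ and $a+3(p-1)$, and finishes by step $a+4(p-1)$. In particular, pass $(0,k)$ is completed at step $k$.

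For $\ell<\ell^*$, the parent is finished by step $a'+4(2p-1)<a$. For $\ell=\ell^*$, it is finished one step before the new pass starts. So the starting PDF is always available.

Each robot works on one pass per level at a time. For $\ell<\ell^*$, a checkpoint $(\ell+1,a')$ is created no earlier than step $a'$ and last read before step $a'+12p$. Such checkpoints are spaced $2p$ steps apart, so only $O(1)$ of them are needed at once.

At each level, a keeper holds at most $2W+11\le41m$ slices. Exactly one batch is due per step. Hence a robot's message contains at most one batch moving up and one moving down, each with at most $W+9\le24m$ slices. A slice involves only robots within distance $41mp$ of its keeper. Summing over the levels and adding $O(N)$ bits for LEO gives (2). (End of proof)

**Proposition 2:** The output of robot $i$ at step $k$ is the exact posterior of $x_k$ given a set of observations that does not depend on their values. This set is contained in $\mathcal L_k^i$ and contains
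$$\mathcal J_k^i=\{z_s^j: s+d(i,j)+\lfloor d(i,j)/m\rfloor\le k\}.$$

*Proof:* Pass $(0,k)$ and its ancestors cover each time $1,\dots,k$ exactly once. The output is therefore the posterior given the union of their slices. These observations reached robot $i$ by step $k$, so they lie in $\mathcal L_k^i$.

Suppose that $z_s^j$, with $s\le k$, is omitted. Let $(\ell,a)$ be the pass covering $s$, and let $v$ be the keeper. Since $d(v,i)\le3(p-1)$, (1) gives
$$s+d(i,j)>a-3(p-1).\tag{3}$$
As $s\le a-W(p-1)$, it follows that $d(i,j)>12m(p-1)$.

This is impossible at level $\ell^*$, so $\ell<\ell^*$. By the definition of a parent,
$$k-a\le9(1+2+\dots+2^{\ell-1})=9(p-1).$$
Then (3) gives $s+d(i,j)>k-12(p-1)$, while $\lfloor d(i,j)/m\rfloor\ge12(p-1)$. Hence $z_s^j\notin\mathcal J_k^i$. (End of proof)

## IV. PROOF OF ACCURACY

By Proposition 2, pooling lengthens each delay by at most a fraction $1/m$. This section shows that the gap to the centralized filter grows by at most the same fraction. Fix robot $i$, drop the superscript $i$, and write $d_j=d(i,j)$.

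**Lemma 1:** For every model in Section II and all $m,T\ge1$,
$$\sum_{k=1}^T I(x_k;\mathcal L_k\mid\mathcal J_k)\le\frac1m\sum_{t=1}^T I(x_t;\mathcal C_t\mid\mathcal L_t).$$

*Proof:* Let $Z(t,\sigma)=\{z_s^j:s\le t,\ s+d_j\le t+\sigma\}$. These are the observations made by step $t$ that arrive by step $t+\sigma$. For $t,\sigma\ge1$, set
$$\gamma(t,\sigma)=I\big(x_t;Z(t,\sigma)\mid Z(t,\sigma-1)\big),$$
and set $\gamma(t,\sigma)=0$ for $t\le0$. Since $Z(t,0)=\mathcal L_t$ and $Z(t,D)=\mathcal C_t$, the chain rule gives
$$\sum_{\sigma\ge1}\gamma(t,\sigma)=I(x_t;\mathcal C_t\mid\mathcal L_t).\tag{4}$$

Fix $k$ and an offset $r\in\{0,\dots,m-1\}$. Define
$$\mathcal J=\{z_s^j:s+d_j+\lfloor(d_j+r)/m\rfloor\le k\},\qquad \mathcal K_b=\mathcal J\cup\mathcal L_{k-b}\quad(b\ge0).$$
Then $\mathcal J\subseteq\mathcal J_k\subseteq\mathcal L_k$, and the sets $\mathcal K_b$ decrease from $\mathcal L_k$ to $\mathcal J$. Hence
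$$I(x_k;\mathcal L_k\mid\mathcal J_k)\le I(x_k;\mathcal L_k\mid\mathcal J)=\sum_{b\ge0}I(x_k;\mathcal K_b\mid\mathcal K_{b+1}).\tag{5}$$

For a given $b$, put $\sigma=m(b+1)-r$ and $t=k-b-\sigma$. Note that $\lfloor(d_j+r)/m\rfloor\ge b+1$ exactly when $d_j\ge\sigma$. Two facts follow.

(a) The set $U=\mathcal K_b\setminus\mathcal K_{b+1}$ consists of the observations with $s+d_j=k-b$ and $d_j\ge\sigma$. Equivalently, $U=Z(t,\sigma)\setminus Z(t,\sigma-1)$.

(b) An observation with $s\le t$ and $s+d_j\ge k-b$ has $d_j\ge\sigma$, so it is not in $\mathcal J$. Therefore $\mathcal K_{b+1}=Z\cup F$, where $Z=Z(t,\sigma-1)$ and $F$ contains only observations made after step $t$.

If $t\le0$, then $U$ is empty and the term in (5) vanishes. Otherwise, $(x_k,F)$ is independent of $(U,Z)$ given $x_t$. The chain rule and the data processing inequality give
$$I(x_k;U\mid Z,F)\le I(x_k,F;U\mid Z)\le I(x_t;U\mid Z)=\gamma(t,\sigma).$$

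Now sum (5) over $k\le T$. For fixed $r$ and $b$, the values of $t$ are distinct and at most $T$. Thus, for each $r$,
$$\sum_{k=1}^T I(x_k;\mathcal L_k\mid\mathcal J_k)\le\sum_{t=1}^T\sum_{b\ge0}\gamma\big(t,m(b+1)-r\big).$$
As $r$ and $b$ vary, $m(b+1)-r$ takes every positive integer value exactly once. Averaging over $r$ and applying (4) proves the lemma. (End of proof)

**Theorem 1 (pooled history):** For every network and model in Section II, every integer $m\ge1$, every horizon and every robot, PH-DBF satisfies
$$\mathrm{loss}_i\le\frac{\mathrm{gap}_i}{m}\le\frac{\ln S}{m}.$$
The loss is zero if $m>D$. Each robot holds $O(\log(2+D/m))$ real-valued PDFs. The rest of its memory and its message have $O(mN\log(2+D/m))$ bits. On a line or a ring with $m\le N$, the latter bound improves to $O(mN)$.

*Proof:* Let $\mathcal D_k$ be the observation set in Proposition 2. The expected divergence at step $k$ is
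$$H(x_k\mid\mathcal D_k)-H(x_k\mid\mathcal L_k)\le I(x_k;\mathcal L_k\mid\mathcal J_k).$$
Lemma 1 gives the loss bound. If $m>D$, then $\mathcal J_k=\mathcal L_k$.

The storage bounds follow from Proposition 1 and $V\le N$. On a line or ring, $V(r)\le2r+1$. The sum in (2) is then $O(m2^{\ell^*})=O(m+D)$. (End of proof)

*Remark (2):* The factor $1/m$ in Lemma 1 is sharp. Let the target cell record the last $2d$ flips of a fair coin. Let one robot at distance $d$ observe each new flip, and let the others observe nothing. After start-up, the summand on the left is $\lfloor d/m\rfloor\ln2$, and the summand on the right is $d\ln2$.

## V. PROOF OF LOWER BOUNDS

This section bounds the loss of one robot, called the *observer*. The bounds hold for randomized protocols with arbitrary encodings. Constants are not optimized.

### A. A Counting Lemma

For a binary table $A$ with $h$ rows and $n$ columns, let $A_u$ be the set of columns in which row $u$ has a 1. Let $\pi_{u,A}$ be the uniform distribution on $A_u$.

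**Lemma 2:** Let $n\ge64$. Suppose that distributions $\mu_{u,A}$, on a set containing the $n$ columns, are such that the tuple $(\mu_{1,A},\dots,\mu_{h,A})$ takes at most $2^{hn/16}$ values as $A$ varies. Then, for independent and uniform $u$ and $A$,
$$E\Big[\frac{|A_u|}{n}\,\mathrm{KL}(\pi_{u,A}\,\|\,\mu_{u,A})\Big]\ge2^{-12},$$
where an empty row contributes zero.

*Proof:* Define a table $\hat A$ by $\hat A_{uj}=1$ if and only if $\mu_{u,A}(j)\ge1/(2n)$. Let $\theta$ be the fraction of entries in row $u$ where $A$ and $\hat A$ differ.

By Hoeffding's inequality, $A$ is within Hamming distance $hn/4$ of any fixed table with probability at most $e^{-hn/8}$. There are at most $2^{hn/16}$ possible tables $\hat A$. So $A$ is that close to $\hat A$ with probability at most $e^{-hn/16}<1/2$. It follows that $E\theta\ge1/8$ and $E\theta^2\ge1/64$.

Suppose that $A_u$ is nonempty. Each differing entry in row $u$ contributes at least $1/(2n)$ to $\|\pi_{u,A}-\mu_{u,A}\|_1$. By Pinsker's inequality, the divergence is at least $\theta^2/8$.

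Finally, $P(|A_u|<n/4)\le e^{-n/8}<1/128$. The expectation is thus at least $\frac14\cdot\frac18\cdot(\frac1{64}-\frac1{128})=2^{-12}$. (End of proof)

### B. Test Scenario

In this scenario, nearby robots produce a large table of observations. Distant robots later reveal which row of the table matters.

Let $h=2^g$, and identify $u\in\{1,\dots,h\}$ with a string of $g$ binary digits. There are $h$ launch cells $\alpha_u$, $h$ corridor cells $\beta_r$, $n$ field cells $\phi_j$ and $n$ parking cells $\psi_j$. The target starts in a uniform parking cell and moves as follows.

- From a parking cell, it jumps to a uniform launch cell with probability $\rho$, and otherwise stays.
- From $\alpha_u$ it moves to $\beta_u$, and from $\beta_r$ with $r>1$ to $\beta_{r-1}$.
- From $\beta_1$ it moves to a uniform field cell, and from $\phi_j$ to $\psi_j$.

The sensors are as follows.

- The observer reports 1 exactly when the target is in a launch cell.
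- *Index robot* $e\in\{1,\dots,g\}$ reports 1 exactly when the target is in a cell $\alpha_u$ whose digit $u_e$ is 1.
- *Field robot* $j\in\{1,\dots,n\}$ reports 1 when the target is in $\phi_j$, and otherwise reports a fair coin.
- All other robots report 0.

Choose integers $\lambda_0\le\Lambda$. Require $\lambda_0$ to be at least the observer's distance to every index robot, and at least $h+1$ plus its distance to every field robot. In particular, $\lambda_0\ge h+2$. Set $\rho=1/(2\Lambda)$.

Consider a launch at step $t$ from $\alpha_u$. The target is in the field at step $t+u+1$. Let $A$ be the $h\times n$ table whose row $r$ holds the field reports at step $t+r+1$. Let the *background* $\omega$ consist of:

- the shared random string;
- all observations made before step $t$;
- the field robots' coins from step $t$ onward, except those at steps $t+2,\dots,t+h+1$.

Fix a *lag* $\lambda\in[\lambda_0,\Lambda]$. If there is no further launch up to step $t+\lambda$, all observations up to that step are determined by $(\omega,u,A)$. Write $\mu_{u,A}$ for the observer's output at step $t+\lambda$ on these observations. The protocol is extended arbitrarily to inputs of probability zero.

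Call $\lambda$ *blocked* if, for every $t$ and $\omega$, the tuple $(\mu_{u,A})_u$ takes at most $2^{hn/16}$ values as $A$ varies.

**Lemma 3:** If $n\ge64$, $T\ge2\Lambda$ and at least $\Delta$ lags are blocked, then the observer's loss is at least $2^{-15}\Delta/\Lambda$.

*Proof:* Let $E_{t,\lambda}$ be the event that there is a launch at step $t$ and none in $(t,t+\lambda]$. On this event, at step $t+\lambda$ the target is parked. The observer's LEO data reveal the event itself, the index $u$ and row $u$ of $A$. No other data bear on which field cell was chosen. The LEO posterior is therefore $\pi_{u,A}$, with column $j$ identified with $\psi_j$.

Condition on a launch at step $t$ and on $\omega$. The index $u$ is uniform. Given $u$ and the field cell, there is no further launch with probability at least $1-\rho\Lambda=1/2$. The table is then uniform, except for a 1 planted in a uniform column of row $u$. The probability of $E_{t,\lambda}$ together with a given pair $(u,A)$ is thus at least
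$$\frac1h\cdot\frac12\cdot2^{-hn}\,\frac{2|A_u|}{n}=\frac{2^{-hn}}{h}\cdot\frac{|A_u|}{n}.$$
For a blocked lag, Lemma 2 now shows that $E_{t,\lambda}$ contributes at least $2^{-12}P(\text{launch at }t)$ to the expected divergence at step $t+\lambda$.

For a fixed value of $t+\lambda$, these events are disjoint. Hence $T\cdot\mathrm{loss}\ge2^{-12}\Delta\nu$, where $\nu$ is the expected number of launches in steps $1,\dots,T-\Lambda$.

Each launch keeps the target out of the parking cells for at most $h+2\le\Lambda$ steps. Therefore $\nu\ge\rho(T-\Lambda-\Lambda\nu)$, which gives $\nu\ge(T-\Lambda)/(3\Lambda)\ge T/(6\Lambda)$. (End of proof)

### C. Proof for LEO Messages

**Theorem 2 (unchanged messages):** For every $N\ge256$, there is a time-invariant model with at most $N$ cells on the line of $N$ robots with the following property. If the robots send only the LEO messages and the observer has at most $N^2/1024$ bits of memory, then its loss is at least $2^{-17}$ for every $T\ge2N$.

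*Proof:* Let $h=n$ be the largest power of two that is at most $N/4$. Then $h\ge64$ and $h>N/8$, and the scenario has $4h\le N$ cells.

Place the observer at one end of the line. Place the field robots at distances $1,\dots,h$ and the index robots at distances $2h+2,\dots,2h+g+1$. Take $\lambda_0=3h$ and $\Lambda=4h$.

Fix $t$ and $\omega$. No digit of $u$ reaches the observer by step $t+2h+1$. Its memory after that step is therefore a function $Y(A)$ of the table alone.

Every field report it receives at a later step was made at step $t+h+2$ or later, and so is fixed by $\omega$. Its output at any lag in $[\lambda_0,\Lambda]$ is thus determined by $Y(A)$ and $u$.

The string $Y(A)$ has at most $N^2/1024\le hn/16$ bits. All $h+1$ lags are blocked, and Lemma 3 applies. (End of proof)

On the same line, Theorem 1 reaches any fixed positive loss with $O(N\log N)$ bits and $O(\log N)$ PDFs.

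### D. Proof for Arbitrary Messages

If the index robots lie in one direction, a relay near them can learn $u$ early and arrange for the right row to be delivered. To prevent this, the digits of $u$ are sent along paths that meet only at the observer.

**Theorem 3 (all protocols):** There is an absolute constant $c_1>0$ such that the following holds for every $N\ge256$. There is a tree of $N$ robots and a time-invariant model with at most $N$ cells on which, for every $T\ge2N$ and $0<\delta\le2^{-25}$, any protocol giving the observer loss at most $\delta$ has footprint
$$R\ge c_1\min\Big\{\frac{N^2}{\log^2N},\ \frac{N}{\delta\log N}\Big\}.$$

*Proof:* Let $g$ be the largest integer with $4g2^g\le N$. Put $h=2^g$ and $n=gh$. Then $n\ge64$ and $h>N/(8\log N)$, and the scenario has $2h+2n\le N$ cells.

Attach $g$ paths, called legs, each of $2h+1$ robots, to the observer. The first $h$ robots of each leg are field robots, and the last robot of leg $e$ is index robot $e$. Any remaining robots extend the first leg beyond its index robot. Take $\lambda_0=2h+1$ and $\Lambda=3h$.

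Suppose that $R\le h^2/48$, and set
$$\Delta=\min\{h,\lfloor h^2/(48R)\rfloor\}\ge1.$$
Fix $t$ and $\omega$, and consider the states after step $t+2h$.

The observer is at distance $2h+1$ from every index robot, so its state does not depend on $u$. A robot on leg $e$ is farther than $2h$ from every other leg's index robot. Its state therefore depends on $u$ only through $u_e$.

Let $Y(A)$ list the observer's state and, for every leg $e$ and both values of $u_e$, the states of the first $\Delta$ robots on that leg. Its length is at most
$$(2g\Delta+1)R\le3g\Delta R\le gh^2/16=hn/16.$$

For $1\le y\le\Delta$, the observer's output at step $t+2h+y$ depends only on two things: the states after step $t+2h$ of the robots within distance $y$, and those robots' later observations. The states can be read from $Y(A)$ once $u$ is given. The later observations are fixed by $\omega$. So $Y(A)$ determines $\mu_{u,A}$ for every $u$, and the lags $2h+1,\dots,2h+\Delta$ are blocked.

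Since $\Delta\ge\min\{h,h^2/(96R)\}$, Lemma 3 gives
$$\delta\ge2^{-15}\frac{\Delta}{3h}\ge2^{-24}\min\{1,h/R\}.$$
As $\delta<2^{-24}$, this forces $R\ge2^{-24}h/\delta$. In all cases, therefore, $R\ge\min\{h^2/48,\ 2^{-24}h/\delta\}$. The bound $h>N/(8\log N)$ completes the proof. (End of proof)

### E. Worst-Case Footprint

**Corollary 1:** Fix $\xi\ge2$, and suppose that
$$256\le N\le S,\qquad 2S\le T\le N^\xi,\qquad N^{-\xi}\le\delta\le2^{-25}.$$
Consider all connected $N$-robot networks and all $S$-cell models whose nonzero prior, transition and likelihood values are at least $N^{-\xi}$. Let $R^*$ be the least number of bits such that each of them admits a protocol with footprint at most $R^*$ and loss at most $\delta$ at every robot. Then
$$\frac{c_2}{\log^2N}\Big(S+\min\{N^2,N/\delta\}\Big)\le R^*\le c_3\log^2N\,\Big(S+\min\{N^2,N/\delta\}\Big),$$
where $c_2,c_3>0$ depend only on $\xi$.

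*Proof:* For the upper bound, run PH-DBF with $m=\min\{\lceil2\ln S/\delta\rceil,\ D+1\}$. With exact arithmetic, its loss is at most $\delta/2$.

Represent each PDF by the unnormalized weights $P(x_t=x,\text{data})$, and flag the zero weights. After each slice, round the logarithm of every nonzero weight to a multiple of $\eta=\delta/(4T)$. An exact nonzero weight lies between $N^{-\xi(1+T(N+1))}$ and 1, so each entry takes $O(\log N)$ bits.

Prediction and updating are nonnegative linear maps, so they preserve entrywise bounds on relative error. An output passes through at most $T$ roundings. After normalization, it is within a factor $e^{2\eta T}=e^{\delta/2}$ of the exact output in every cell. This adds at most $\delta/2$ to the loss. Theorem 1 then gives the stated footprint.

For the lower bound, the model in Theorem 3 has all nonzero probabilities at least $N^{-2}$ and can be padded with unused cells. This gives the second term.

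For the first term, take a line with the observer at one end, and a static target in a uniform cell. At each step $s\le S$, the observer inspects cell $s$. It reports 1 if the target is there, and a fair coin otherwise. All other reports are 0.

The observer's first $S$ reports form a one-row table $A$, which has probability $2^{-S}\cdot2|A_1|/S$. For $k>S$, the LEO posterior is $\pi_{1,A}$. Given the shared random string, the output at step $k$ is determined by the observer's memory and one incoming message.

If the footprint is at most $S/32$, Lemma 2 with $h=1$ and $n=S$ gives expected divergence at least $2^{-11}$ at every $k>S$. The loss is then at least $2^{-12}>\delta$. Hence $R^*>S/32$. (End of proof)

*Remark (3):* PH-DBF saves memory when the history dominates the PDF. If $S$ is of order $N^2$ or more, the storage of LEO-DBF is already optimal up to logarithmic factors in the setting of Corollary 1.

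*Remark (4):* The lower bounds are worst-case statements that use specially designed motion and sensor models. They make no claim about, for example, a random walk observed by Gaussian-shaped detectors. Theorem 1 applies to all of these models. The optimal footprint for $S<N$, and the optimal footprint on a line for arbitrary messages, are not determined here.

## VI. CONCLUSION

This paper examined the $O(M^2+N^2)$ storage of the LEO filter for a fixed topology and known models. With the original messages, the quadratic history is necessary in the worst case, even for a small constant loss. When nearby robots pool the history, $O(mN\log N)$ bits and $O(\log N)$ PDFs suffice, and the gap to the centralized filter grows by a factor of at most $1+1/m$. For $M^2\ge N$, small loss $\delta$ and polynomially bounded parameters, the worst-case memory plus message length is $M^2+\min\{N^2,N/\delta\}$, up to polylogarithmic factors.
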